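\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Exact Oracle Inequalities for Non-parametric Regression\\ with Spatially Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

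\begin{abstract}
We bound the $L^2$-risk of the truncated least-squares estimator over a linear space of dimension $K$ when the design is a strongly mixing random field observed at $n$ arbitrary sites of $\Z^N$. The design distribution is arbitrary and the field need not be stationary. Krebs obtained the remainder $K\log n/n^{1/(2N)}$ under $\alpha$-mixing and $K(\log n)^{N+2}/n$ under $\beta$-mixing, with 8 and 16 times the approximation error, respectively. Under weaker hypotheses we obtain in both cases the minimax remainder $K/n$ and the leading constant one. Polynomial $\alpha$-mixing alone gives the remainder $K\log n/n$ for every $K$. As an application, linear wavelet estimators attain Stone's rate without a logarithmic factor in every lattice dimension.
\end{abstract}

\noindent\textbf{AMS Subject Classification.} Primary: 62G08, 62H11; Secondary: 60G60, 65T60.

\section{Introduction}

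Let $\{(X(s),Y(s)):s\in\Z^N\}$ be a random field with values in $\R^d\times\R$ which follows the model
\begin{equation}\label{model}
Y(s)=m(X(s))+\xi(s),\qquad s\in\Z^N.
\end{equation}
The design variables $X(s)$ share an unknown law $\mu$. The leading case for the noise is $\xi(s)=\varsigma(X(s))\varepsilon(s)$, with centred errors $\varepsilon$ independent of $X$. Given observations at $n$ sites, one fits a function from a $K$-dimensional linear space $\cF$ by least squares and truncates it at a known bound for $|m|$. We ask how much accuracy the resulting estimator $\hat m$ loses through the dependence, when no regularity of $\mu$ or $\cF$ is available.

For independent data the behaviour of $\hat m$ is understood. Gy\"orfi, Kohler, Krzy\.zak and Walk \cite[Theorem 11.3]{GKKW} bound the risk by 8 times the approximation error plus a term of order $K\log n/n$. Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{MVZ} reduce the constant to one and the remainder to $K/n$. Their proof adapts a leave-one-out argument of Forster and Warmuth \cite{FW} and relies on exchangeability.

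For mixing data, optimal rates are known under conditions which tie the design to the basis, such as bounds on densities, on Gram matrices or on fourth moments. We refer to \cite{BCV,CC,ZTPM} for time series and to \cite{KM} for spatial data. The distribution-free results are weaker. Barrera and Gobet \cite{BG} transfer bounds from independent to $\beta$-mixing sequences, at the price of a reduced sample size. For random fields observed on rectangles, Krebs \cite[Theorem 2.5]{Krebs} proves
\begin{align}
\E\|\hat m-m\|^2&\le 8\inf_{f\in\cF}\|f-m\|^2+C\,\frac{K\log n}{n^{1/(2N)}},\label{oldA}\\
\E\|\hat m-m\|^2&\le 16\inf_{f\in\cF}\|f-m\|^2+C\,\frac{K(\log n)^{N+2}}{n},\label{oldB}
\end{align}
where $\|\cdot\|$ is the norm of $L^2(\mu)$ and the remainders are assumed to tend to zero. The first bound requires exponential $\alpha$-mixing. The second requires exponential $\beta$-mixing and bounded densities of the pair distributions with respect to the product of the marginals. For a thresholded series estimator under $\alpha$-mixing, \cite{KrebsOS} obtains the effective sample size $n^{1/(N+1)}$ up to logarithms.

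We show that under either set of hypotheses
\begin{equation}\label{new}
\E\|\hat m-m\|^2\le\inf_{f\in\cF}\|f-m\|^2+C\,\frac Kn .
\end{equation}
No estimator has a remainder of smaller order, even for independent data. The set of sites may be arbitrary. In the $\beta$-mixing case we need neither pair densities nor a restriction on $K$, the coefficients may decay polynomially, and they may grow with the size of the index sets. With one factor $\log n$ in the remainder, \eqref{new} holds for every $K$ under polynomial $\alpha$-mixing alone. We know of no earlier distribution-free bound of the form \eqref{new} under $\alpha$- or $\beta$-mixing, even for $N=1$.

The main step is a one-sided comparison of empirical and truncated population norms with an error of order $K/n$ (Proposition \ref{propD}). We regularize the supremum in this comparison by a log-determinant and study the effect of removing one block of observations. This combines the stability method of \cite{BE} with the idea of a matrix barrier from \cite{BSS,SV}. The approximation error is then treated with weights computed from a distant part of the sample.

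Section \ref{secGen} states the conditions and the main theorem. Section \ref{secWav} treats wavelets, and Section \ref{secEx} gives a class of admissible designs and a lower bound. The proofs are in Section \ref{secProofs}. They use a variance inequality and a decoupling inequality, which are proved in Appendices \ref{appVar} and \ref{appDec}.

\section{Least-Squares Estimation for Spatially Dependent Data}\label{secGen}

\subsection{Notation and Definitions}

We write $\mu(f)=\int f\,d\mu$, $|\cdot|$ for the Euclidean norm, $\preceq$ for the order of symmetric matrices and $T_Ly=\max(-L,\min(y,L))$. The distance $d_\infty$ between sites or sets of sites refers to the maximum norm. For $S\subseteq\Z^N$ let $X(S)=(X(s):s\in S)$. As in \cite{Krebs}, the strong mixing coefficient is
\[
\alpha(q)=\sup\big\{|\p(A\cap B)-\p(A)\p(B)|:\ A\in\sigma(X(S)),\ B\in\sigma(X(S')),\ d_\infty(S,S')\ge q\big\},\quad q\ge1.
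\]
The sets $S,S'$ may be interlaced and of any size. We denote by $\beta(S,S')$ the total variation distance between the law of $(X(S),X(S'))$ and the product of the laws of $X(S)$ and $X(S')$.

\begin{condition}\label{condX}
Every $X(s)$ has the law $\mu$. There are $c_0>0$ and $a>6N$ such that $\alpha(q)\le c_0q^{-a}$ for all $q\ge1$.
\end{condition}

Some results use one of the following additional assumptions.
\begin{itemize}
\item[($\alpha$)] There is a $c_1>0$ such that $\alpha(q)\le c_0e^{-c_1q}$ for all $q\ge1$.
\item[($\beta$)] $\beta(S,S')\le c_0\,|S|\,d_\infty(S,S')^{-3N}$ for all disjoint finite sets $S,S'$.
\end{itemize}
In \cite{Krebs} the bound on $\beta(S,S')$ is exponential and has no factor $|S|$. For stationary fields this forces a finite range of dependence \cite{Bradley89}. Assumption ($\beta$) does not, see Example \ref{exGauss}.

Throughout, $I\subseteq\Z^N$ is any finite set with $n=|I|\ge2$ elements, and $\xi=(\xi(s):s\in I)$.

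\begin{condition}\label{condY}
The model \eqref{model} holds with $|m|\le L$ and $\E[\xi\xi^\top\mid X(I)]\preceq\sigma^2\,\Id$.
\end{condition}

If $\xi(s)=\varsigma(X(s))\varepsilon(s)$, one can take $\sigma^2=\|\varsigma\|_\infty^2\sup_s\sum_t|\Cov(\varepsilon(s),\varepsilon(t))|$. This quantity is shown to be finite in the proof of \cite[Theorem 2.5]{Krebs}, under the moment assumption made there.

\subsection{The Estimation Procedure}

Let $f_1,\dots,f_K$ be square $\mu$-integrable Borel functions and let $\cF$ be their linear span. The estimator is
\[
\hat m=T_Lm_I,\qquad m_I\in\operatorname*{arg\,min}_{f\in\cF}\sum_{s\in I}\big(Y(s)-f(X(s))\big)^2 .
\]
If the minimizer is not unique, any measurable choice is allowed.

\subsection{Rate of Convergence}

Unless stated otherwise, $c$ and $C$ denote positive constants which depend only on $N$ and on the constants $a,c_0,c_1$ of the mixing assumptions in force. The value of $C$ may change from line to line.

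\begin{theorem}\label{main}
Assume Conditions \ref{condX} and \ref{condY}.

\textup{(i)} Suppose either that \textup{($\beta$)} holds, or that \textup{($\alpha$)} holds and $K\log n\le c\,n^{1/(N+1)}$. Then
\[
\E\|\hat m-m\|^2\le\inf_{f\in\cF}\|f-m\|^2+(2\sigma^2+CL^2)\,\frac Kn .
\]

\textup{(ii)} Without any further assumption,
\[
\E\|\hat m-m\|^2\le\inf_{f\in\cF}\|f-m\|^2+(2\sigma^2+CL^2\log n)\,\frac Kn .
\]
\end{theorem}

Part (i) covers both cases of \cite[Theorem 2.5]{Krebs}. The hypotheses of \eqref{oldB} imply Condition \ref{condX} and ($\beta$). Those of \eqref{oldA} imply Condition \ref{condX}, ($\alpha$) and $K\log n=o(n^{1/(2N)})$. Since $2N\ge N+1$, our restriction on $K$ then holds for all large $n$. The remaining values of $n$ only affect $C$, because the risk never exceeds $4L^2$.

The restriction on the dimension is needed only locally.

\begin{theorem}\label{local}
Assume Conditions \ref{condX} and \ref{condY} and \textup{($\alpha$)}. Let $(A_j)$ be a finite Borel partition of $\R^d$ and let $K_j$ be the dimension of $\{f\one_{A_j}:f\in\cF\}$. If $\max_jK_j\log n\le c\,n^{1/(N+1)}$, then
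\[
\E\|\hat m-m\|^2\le\inf_{f\in\cF}\|f-m\|^2+\frac{2\sigma^2K+CL^2\sum_jK_j}{n}.
\]
\end{theorem}

For general spaces of larger dimension under ($\alpha$) alone we obtain only Theorem \ref{main}(ii), and we do not know whether its logarithm is necessary. The exponent $6N$ has not been optimized.

\section{Linear Wavelet Regression}\label{secWav}

\subsection{Preliminaries}

Let $\Phi$ be a bounded scaling function on $\R^d$ which vanishes outside $[-A,A]^d$ for an integer $A$. Its dilation matrix $\Lambda$ need not be isotropic. For a level $j$ and a finite non-empty set $\Gamma\subseteq\Z^d$ put
\begin{equation}\label{wav}
\cF=\operatorname{span}\{\Phi(\Lambda^j\cdot-z):z\in\Gamma\}.
\end{equation}

\subsection{Rate of Convergence}

For these spaces no condition on the dimension is needed under either type of mixing.

\begin{theorem}\label{thmWav}
Assume Conditions \ref{condX} and \ref{condY} and one of \textup{($\alpha$)} and \textup{($\beta$)}. For the space \eqref{wav},
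\[
\E\|\hat m-m\|^2\le\inf_{f\in\cF}\|f-m\|^2+(2\sigma^2+CL^2)\,\frac{|\Gamma|}{n},
\]
where $C$ may also depend on $A$ and $d$.
\end{theorem}

Call $m$ $r$-H\"older if its derivatives of order $\lceil r\rceil-1$ exist on $\R^d$ and are H\"older continuous with exponent $r-\lceil r\rceil+1$.

\begin{corollary}\label{corHolder}
In Theorem \ref{thmWav}, let $\mu$ be concentrated on $[0,1]^d$ and let $m$ be $r$-H\"older, $r>0$. Let $\Lambda=2\,\Id$ and let $\Phi$ be a tensor product of Daubechies scaling functions which reproduce the polynomials of degree less than $r$. Choose $j$ with $2^j\le n^{1/(2r+d)}<2^{j+1}$, and let $\Gamma$ index the translates whose support meets $[0,1]^d$. Then, uniformly in $\mu$,
\[
\E\|\hat m-m\|^2=O\big(n^{-2r/(2r+d)}\big).
\]
\end{corollary}

\begin{proof}
The projection kernel of level $j$ is $O(2^{jd})$, vanishes outside an $O(2^{-j})$-neighbourhood of the diagonal and reproduces the polynomials of degree less than $r$. By Taylor's formula the projection of $m$ differs from $m$ by $O(2^{-jr})$ uniformly. On $[0,1]^d$ it agrees with an element of $\cF$. Finally, $|\Gamma|=O(2^{jd})$.
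\end{proof}

This is the optimal rate for independent data \cite{Stone}. In comparison, \cite[Corollary 3.6]{Krebs} has the extra factor $(\log n)^{N+2}$ under $\beta$-mixing, and \eqref{oldA} yields $n^{-r/(N(2r+d))}$ up to logarithms under $\alpha$-mixing.

\section{Examples}\label{secEx}

\begin{example}[Gaussian designs]\label{exGauss}
Let $X$ be Gaussian with equal marginals. Suppose that the covariance matrices of all finite collections $X(S)$ are bounded below by a fixed positive multiple of the identity, and that $\|\Cov(X(s),X(t))\|_2=O(d_\infty(s,t)^{-N-a})$ for some $a>6N$. By the Schur test, the canonical correlations between $X(S)$ and $X(S')$ are at most some $\varrho_q=O(q^{-a})$ whenever $d_\infty(S,S')\ge q$. Hence $\alpha(q)\le\varrho_q$ by \cite{KR}. If $\varrho_q^2\le1/2$, the mutual information of $X(S)$ and $X(S')$ is at most $-\frac12d|S|\log(1-\varrho_q^2)\le d|S|\varrho_q^2$. Pinsker's inequality then gives $\beta(S,S')\le\varrho_q(d|S|)^{1/2}$.

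So Condition \ref{condX} and ($\beta$) hold, also after applying a fixed measurable map to each $X(s)$, and \eqref{new} is valid for every $K$. This includes the nearest-neighbour conditional autoregressions on $\Z^N$ with interaction parameter of modulus less than $1/(2N)$, whose covariances decay exponentially.
\end{example}

\begin{example}[A lower bound]
We use the standard device of a design which is constant on blocks, cf.\ \cite{ZTPM}. Tile $\Z^N$ by cubes of side $q$ and let $I$ consist of $n/q^N$ of them. Let $X$ be constant on each cube and independent across cubes. It takes each of the values $1,\dots,K$ with probability $p=q^N/(2n)\le1/K$, and the value $0$ otherwise. Let $\cF$ be spanned by the indicators of $1,\dots,K$, let $m=\sum_i\pm L\one_{\{i\}}$ and let $\xi=0$. Each value $i$ is absent from the sample with probability at least $1/2$. Averaging over the signs shows that every estimator $\tilde m$ satisfies, for some choice of signs,
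\[
\E\|\tilde m-m\|^2\ge L^2Kq^N/(4n).
\]
For $q=1$ the data are independent, so the order of the remainder in Theorem \ref{main}(i) is optimal.

For $q=\lfloor\log(n/K)\rfloor$ we have $\beta(S,S')\le2|S|Kp\le|S|q^Ne^{-q}$, and $\beta(S,S')=0$ if $d_\infty(S,S')\ge q$. Thus ($\beta$) holds with a constant depending only on $N$, while every estimator loses a factor of order $(\log(n/K))^N$. Therefore the bound on $\alpha(q)$ in Condition \ref{condX} cannot be omitted under ($\beta$).
\end{example}

\section{Proofs of the Results in Sections \ref{secGen} and \ref{secWav}}\label{secProofs}

Condition \ref{condX} is assumed from now on. We fix $\rho=1/48$ and use the notation
\[
\nu_J(f)=\sum_{s\in J}f(X(s)),\qquad \phi=(f_1,\dots,f_K)^\top,\qquad g_v=v^\top\phi,\qquad u_M=\phi^\top M\phi
\]
for $v\in\R^K$ and $M\succeq0$. The vector $\zeta$ is standard normal in $\R^K$ and independent of everything else, and $\E_\zeta$ integrates over $\zeta$ only. The constant $C_V\ge1$ is that of Proposition \ref{propVar}, and the decoupling error $\theta(S,S')$ is defined in Proposition \ref{propDec}.

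\begin{lemma}\label{blocks}
Let $J\subseteq\Z^N$ be finite and let $\ell\ge1/\rho$ be an integer. There are disjoint subsets of $J$, called blocks, with $\ell$ sites each, which cover all but at most $\rho|J|+2^N\ell$ sites of $J$. They can be given $2^N$ colours so that blocks of equal colour are at distance at least $q_\ell=(\rho\ell)^{1/N}$.
\end{lemma}

\begin{proof}
Tile the lattice by cubes of side $\lfloor q_\ell\rfloor$ and colour each cube by the parities of its position. Distinct cubes of equal colour are at distance at least $\lfloor q_\ell\rfloor+1$. Within one colour, collect cubes until they contain at least $\ell$ sites of $J$, keep $\ell$ of these sites as a block, and start again with new cubes. Each block wastes fewer than $\rho\ell$ sites, and fewer than $\ell$ sites of each colour remain at the end.
\end{proof}

Note that $\alpha(q_\ell)\le C\ell^{-6}$.

We next reduce the theorems to a statement about the design. The quantity which appears is an offset process in the spirit of \cite{LRS}. For a Borel function $h$ with $|h|\le1$ put
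\[
W(g)=n\,\mu\big((2hg+g^2)\wedge1\big)-\nu_I\big(2hg+\tfrac32g^2\big).
\]
Let $\Delta(K)$ be the supremum of $\E\sup_vW(g_v)$ over all such $h$ and all square integrable $f_1,\dots,f_K$, and let $\Delta(0)=0$. Since
\begin{equation}\label{square}
2xy+\tfrac32y^2\ge-\tfrac23x^2\qquad(x,y\in\R),
\end{equation}
we have $0\le\sup_vW(g_v)\le2n$. When bounding $\Delta(K)$ we may therefore assume that $K\le n$ and that $n$ exceeds any given constant. By monotone convergence it suffices to bound $\E\sup_v\{W(g_v)-\eta|v|^2\}$ uniformly in $\eta>0$. All suprema over $v$ or $M$ below are measurable by continuity.

\begin{lemma}\label{reduction}
Assume Condition \ref{condY}. For any finite Borel partition $(A_j)$, with $K_j$ as in Theorem \ref{local},
\[
\E\|\hat m-m\|^2\le\inf_{f\in\cF}\|f-m\|^2+\frac1n\Big(2\sigma^2K+16L^2\sum_j\Delta(K_j)\Big).
\]
\end{lemma}

\begin{proof}
By scaling, let $L=1/4$. Fix $f\in\cF$ and put $h_0=f-m$ and $g=m_I-f$. Let $\Pi$ be the orthogonal projection of $\R^I$ onto the evaluations of $\cF$ at $X(I)$. The normal equations give
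\[
\nu_I(h_0g+g^2)=\sum_{s\in I}\xi(s)g(X(s))\le|\Pi\xi|^2+\tfrac14\nu_I(g^2).
\]
Consequently,
\[
n\big(\|\hat m-m\|^2-\|h_0\|^2\big)\le2|\Pi\xi|^2+n\mu\big((\hat m-m)^2-h_0^2\big)-\nu_I\big(2h_0g+\tfrac32g^2\big).
\]
Condition \ref{condY} gives $\E|\Pi\xi|^2\le\sigma^2K$. We split the last two terms according to $B=\{|h_0|\le1\}$ and use $(\hat m-m)^2\le(h_0+g)^2\wedge\frac14$. By \eqref{square}, the set $B^c$ contributes at most $-\frac34n\mu(h_0^2\one_{B^c})+\frac23\nu_I(h_0^2\one_{B^c})$, whose mean is non-positive. The set $B\cap A_j$ contributes at most $W(g\one_{B\cap A_j})$, formed with $h=h_0\one_B$. The function $g\one_{B\cap A_j}$ lies in a deterministic space of dimension at most $K_j$.
\end{proof}

The first bound on $\Delta(K)$ uses deterministic weights. They are defined by a fixed point equation of the type introduced by Maronna \cite{Maronna}. The trace exponential is used as in \cite{AW}.

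\begin{proposition}\label{propLog}
$\Delta(K)\le CK\log n$.
\end{proposition}

\begin{proof}
Put $\ell=\lfloor\rho n/(2^{N+2}\log n)\rfloor$ and $\tau=\rho\ell/(2C_V)$, and let $\eta>0$. Brouwer's theorem, applied on the set $\{\eta\Id\preceq G\preceq\eta\Id+\mu(\phi\phi^\top)\}$, gives a matrix $G$ with
\[
G=\eta\Id+\mu(w\phi\phi^\top),\qquad w=\big(1+\phi^\top G^{-1}\phi/\tau\big)^{-1}.
\]
Let $\psi=\sqrt w\,G^{-1/2}\phi$ and $\Sigma=\mu(\psi\psi^\top)\preceq\Id$. Then $|\psi|^2=\tau(1-w)\le\tau$, and hence $\mu(1-w)\le K/\tau$.

Apply Lemma \ref{blocks} to $I$. There are $k\le C\log n$ blocks. For a block $b$, the matrix $Z_b=\Sigma-\ell^{-1}\nu_b(\psi\psi^\top)$ is centred and satisfies $Z_b\preceq\Id$. For unit vectors $v$, Proposition \ref{propVar} gives
\[
\E|Z_bv|^2\le C_V\ell^{-2}(\ell\tau+\tau^2)\le\rho .
\]
Since $e^x\le1+x+x^2$ for $x\le1$, it follows that $\E\exp(Z_b-\rho\Id)\preceq\Id$.

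List the blocks of one colour as $b_1,b_2,\dots$ and put $P_j=\exp\sum_{i\le j}(Z_{b_i}-\rho\Id)$. Let $E_j$ be the event that $\tr P_i<n^2$ for all $i\le j$. The entries of $\one_{E_{j-1}}P_{j-1}$ are bounded by $n^2$, and those of $\exp(Z_{b_j}-\rho\Id)$ by $e$. The Golden--Thompson inequality and \eqref{cov}, applied entrywise, give
\[
\E[\one_{E_{j-1}}\tr P_j]\le\E[\one_{E_{j-1}}\tr P_{j-1}]+4eK^2n^2\alpha(q_\ell).
\]
So the process $\tr P_j$, stopped on reaching $n^2$, has mean at most $K+4ekn^4\alpha(q_\ell)\le K+C$. By Markov's inequality it stays below $n^2$, for all colours, with probability at least $1-C/n$. On this event $\sum_bZ_b\preceq(\rho k+2^{N+1}\log n)\Id$. Since $0\le n-k\ell\le\rho n+2^N\ell$, we obtain $\nu_I(\psi\psi^\top)\succeq n\Sigma-3\rho n\,\Id$. In particular,
\begin{equation}\label{iso}
\nu_I(wg_v^2)\ge\tfrac34n\,v^\top Gv-n\eta|v|^2\qquad\text{for all }v.
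\end{equation}

Put $\Xi=(\nu_I-n\mu)(wh\phi)$. We combine $(2hg+g^2)\wedge1\le1-w+w(2hg+g^2)$ with \eqref{square} and \eqref{iso}. On the same event,
\begin{align*}
W(g_v)-\tfrac32n\eta|v|^2&\le(n\mu+\nu_I)(1-w)-2v^\top\Xi-\tfrac n8v^\top Gv\\
&\le(n\mu+\nu_I)(1-w)+\tfrac8n|G^{-1/2}\Xi|^2 .
\end{align*}
Proposition \ref{propVar} gives $\E|G^{-1/2}\Xi|^2\le C_V(nK+\tau)$. The last line therefore has mean at most $2nK/\tau+16C_VK\le CK\log n$. The complementary event contributes at most $2n\cdot C/n$.
\end{proof}

To remove the logarithm we let the weights depend on the data. The following deterministic lemma provides the stability which we need.

\begin{lemma}\label{barrier}
Let $\Psi\ge0$ be continuous and concave on the positive semidefinite $K\times K$ matrices, with $\Psi(M)=o(\tr M)$ as $\tr M\to\infty$. For $G\succ0$ let $M=M(G)$ be the maximizer of $\log\det M+\Psi(M)-\tr(GM)$ over $M\succ0$.

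\textup{(a)} For all $M'\succeq0$, we have $\Psi(M')-\tr(GM')\le K+\Psi(M)-\tr(GM)$.

\textup{(b)} Let $G=G_0+B$ with $G_0\succ0$ and $B\succeq0$. Put $M_0=M(G_0)$ and $z=\tr(BM_0)$. Then
\[
(1+z)^{-1}M_0\preceq M\preceq(1+z)M_0 .
\]
\end{lemma}

\begin{proof}
The objective is strictly concave and tends to $-\infty$ at the boundary of the cone and at infinity. So $M(G)$ exists, is unique and is continuous in $G$. Compare $M$ with $M+t(M'-M)$, use the concavity of $\Psi$ and let $t\downarrow0$. This gives
\begin{equation}\label{VI}
\tr(M^{-1}M')-K+\Psi(M')-\Psi(M)-\tr(G(M'-M))\le0,
\end{equation}
and (a) follows.

For (b), add \eqref{VI} with $M'=M_0$ to the corresponding inequality for $(G_0,M_0)$ with $M'=M$. If $\lambda_1\le\dots\le\lambda_K$ are the eigenvalues of $M_0^{-1/2}MM_0^{-1/2}$, the result is
\[
\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\le\tr(B(M_0-M))\le(1-\lambda_1)z .
\]
The first summand shows that $\lambda_1\ge1/(1+z)$. The right-hand side is then at most $z^2/(1+z)$, which is the value of $(\lambda-1)^2/\lambda$ at $\lambda=1+z$. Hence $\lambda_K\le1+z$.
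\end{proof}

\begin{lemma}\label{core}
Let $K\le n$ and $0<\delta\le\rho/C_V$. Let $J\subseteq I$ be the union of $k\ge2$ disjoint sets $b$ with $\ell$ sites each, and put $\theta=\max_b\theta(b,J\setminus b)$. With probability at least $1-\rho^{-2}(K/k+3C_V\delta^2+\theta)$,
\begin{equation}\label{good}
\nu_J(u_M)\ge(1-8\rho)|J|\,\mu(u_M\wedge1)-k/\delta\qquad\text{for all }M\succeq0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $p(M)=\ell\mu(u_M\wedge\delta)$, $\Theta(M)=p(M)\wedge\rho$ and $\kappa=1-7\rho$. Both $p$ and $\Theta$ are continuous, concave and increasing, and they vanish at $0$. For $\eta>0$ we apply Lemma \ref{barrier} with $\Psi=\kappa k\Theta$ and
\[
G=\eta\Id+\sum_bB_b,\qquad B_b=\nu_b(\phi\phi^\top).
\]
Write $M_*=M(G)$, $M_b=M(G-B_b)$ and $z_b=\tr(B_bM_b)$. Part (b) gives $\tr(B_bM_*)\ge z_b/(1+z_b)$ and $\Theta(M_*)\le(1+z_b)\Theta(M_b)$. As $\Theta\le\rho$, the latter implies $\Theta(M_*)\le\Theta(M_b)+\rho z_b/(1+z_b)$. Hence, by part (a),
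\begin{equation}\label{U}
U_\eta:=\sup_{M\succeq0}\{\kappa k\Theta(M)-\tr(GM)\}\le K+\sum_b\Big(\kappa\Theta(M_b)-(1-\rho)\frac{z_b}{1+z_b}\Big).
\end{equation}

Fix $b$ and put $\gamma=M_b^{1/2}\zeta$, so that $z_b=\E_\zeta\nu_b(g_\gamma^2)$. The function $\omega(z)=\min(z/(1+z),1/2)$ is concave, non-decreasing and 1-Lipschitz, and $\omega(z)\ge z-z^2$. It is constant on $[1,\infty)$, so $\omega(\nu_b(g^2))=\omega(\nu_b((T_1g)^2))$. The matrix $M_b$ depends only on $X(J\setminus b)$. Jensen's inequality and Proposition \ref{propDec} therefore give
\[
\E\frac{z_b}{1+z_b}\ge\E\,\omega(\nu_b(g_\gamma^2))\ge\E\,\omega(\nu_b'(g_\gamma^2))-\theta,
\]
where $\nu'_b$ is formed from an independent copy of $X$.

Condition on $M_b$ and write $u,p,\Theta$ for $u_{M_b},p(M_b),\Theta(M_b)$. With the convention $0/0=0$, let
\[
V=\frac\Theta p\,\nu_b'\Big(\frac{u\wedge\delta}{u}\,g_\gamma^2\Big)\le\nu_b'(g_\gamma^2).
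\]
Since $g_\gamma(x)$ is centred normal with variance $u(x)$, we have $\E[V\mid M_b]=\Theta$. Minkowski's inequality and Proposition \ref{propVar} yield
\[
\E[V^2\mid M_b]\le3\,\frac{\Theta^2}{p^2}\big(p^2+C_V\delta p+C_V\delta^2\big)\le6\rho\Theta+3C_V\delta^2 .
\]
Thus $\E[z_b/(1+z_b)]\ge(1-6\rho)\E\Theta(M_b)-3C_V\delta^2-\theta$. As $(1-\rho)(1-6\rho)\ge\kappa$, \eqref{U} gives $\E U_\eta\le K+k(3C_V\delta^2+\theta)$.

The variables $U_\eta$ are non-negative and increase as $\eta\downarrow0$. By Markov's inequality, with the probability stated in the lemma,
\[
\nu_J(u_M)\ge\kappa k\Theta(M)-\rho^2k\qquad\text{for all }M\succeq0 .
\]
On this event we claim that $\nu_J(u_M)\ge(1-8\rho)kp(M)-k$ for all $M$. This is clear if $p(M)\le\rho$. Otherwise choose $t\in(0,1)$ with $p(tM)=\rho$. Concavity gives $tp(M)\le\rho$, and so
\[
t\,\nu_J(u_M)\ge(\kappa-\rho)k\rho\ge(1-8\rho)k\,t\,p(M).
\]
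This proves the claim. Apply it to $\delta M$ and divide by $\delta$ to obtain \eqref{good}.
\end{proof}

The decoupling error is small at the distances which we use. Indeed, suppose that ($\alpha$) holds and $K\log n\le cn^{1/(N+1)}$. Then $n/(K\log n)\ge c^{-(N+1)}(K\log n)^N$. For any given $c'>0$ we can thus choose $c$ so small that $q^N\ge c'n/(K\log n)$ implies $c_1q\ge(C_0+2)K\log n$, with $C_0$ from Proposition \ref{propDec}. With this choice,
\begin{equation}\label{theta}
\theta(S,S')\le(8+c_0)n^{-2}\qquad\text{whenever}\quad d_\infty(S,S')^N\ge\frac{c'n}{K\log n}.
\end{equation}
We use \eqref{theta} for two values of $c'$ which depend only on $N$. This determines the constant $c$ of Theorem \ref{main}.

\begin{proposition}\label{propD}
Under the mixing and dimension assumptions of Theorem \ref{main}\textup{(i)}, every $J\subseteq I$ with $|J|\ge n/(4N)$ satisfies $\E D(J)\le CK$, where
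\[
D(J)=\sup_{M\succeq0}\big\{\tfrac34|J|\,\mu(u_M\wedge1)-\nu_J(u_M)\big\}.
\]
\end{proposition}

\begin{proof}
Put $\pi_0=4^{-2^N/\rho}$, $k=\lceil3K/(\pi_0\rho^2)\rceil$ and $x=|J|/k$. Fix $\delta\le\rho/C_V$ with $9C_V\delta^2\le\pi_0\rho^2$. Since $0\le D(J)\le kx$, we may assume that $x$, and hence $n$, exceeds a large constant.

Let $R$ be an integer between $R_0=2^{N+1}/\rho$ and $R_1=\lceil\log_2x\rceil$. Apply Lemma \ref{blocks} to $J$ with $\ell=\lceil x/R\rceil$. Within each colour arrange the blocks in groups of $k$, leaving fewer than $k$ blocks aside. There are at most $R$ groups, each has at most $2|J|/R$ sites, and together they miss at most $\rho|J|+2^Nk\ell\le2\rho|J|$ sites.

For each group, the number $\theta$ of Lemma \ref{core} is at most $\pi_0\rho^2/3$. Under ($\beta$) this follows from $\theta\le c_0\ell(\rho\ell)^{-3}$, and under ($\alpha$) from \eqref{theta}. Call a group bad if it violates \eqref{good}. Each group is bad with probability at most $\pi_0$. If at most $\rho R$ groups are bad, the other groups cover at least $(1-4\rho)|J|$ sites. Summing \eqref{good} over them and using $(1-4\rho)(1-8\rho)\ge3/4$, we get $D(J)\le Rk/\delta$.

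Otherwise some colour has at least $j=\lceil\rho R2^{-N}\rceil$ bad groups. By induction on $j$, the probability that $j$ given groups of one colour are all bad is at most $\pi_0^j+2\alpha(q_\ell)$. There are at most $2^R$ such choices, and $2^R\le2x$. Therefore
\[
\p\big(D(J)>Rk/\delta\big)\le2^{-R}+Cx(R/x)^6\le C2^{-R}.
\]
Summation over $R$ gives $\E D(J)\le(k/\delta)(R_0+C)+Ckx2^{-R_1}\le CK$.
\end{proof}

It remains to control the part of $W$ which is linear in $g$.

\begin{proposition}\label{propFree}
Under the mixing and dimension assumptions of Theorem \ref{main}\textup{(i)}, $\Delta(K)\le CK$.
\end{proposition}

\begin{proof}
\emph{Step 1: splitting the sites.} For each coordinate $i$ let $a_i$ and $b_i$ be the $\lceil n/(4N)\rceil$-th smallest and largest of the values $s_i$, $s\in I$. The box $\prod_i[a_i,b_i]$ contains at least $n/2$ sites of $I$. Hence $b_i-a_i+1\ge(n/2)^{1/N}$ for some $i$. For this $i$ put
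\[
I_1=\{s\in I:s_i\le(a_i+b_i)/2\},\quad I_2=I\setminus I_1,\quad J_1=\{s\in I:s_i\ge b_i\},\quad J_2=\{s\in I:s_i\le a_i\}.
\]
For $j=1,2$ and large $n$ we have $|J_j|\ge n/(4N)$ and $d_\infty(I_j,J_j)\ge n^{1/N}/8$. By ($\beta$) or \eqref{theta}, $\theta(I_j,J_j)\le Cn^{-2}$.

\emph{Step 2: the weights.} Let $M_j$ be the maximizer in Lemma \ref{barrier} for $G_j=\eta\Id+\nu_{J_j}(\phi\phi^\top)$ and $\Psi(M)=\frac14|J_j|\,\mu(\log(1+u_M))$. Write $u_j=u_{M_j}$. The gradient of the objective vanishes at $M_j$, that is,
\begin{equation}\label{stat}
M_j^{-1}+\tfrac14|J_j|\,\mu\Big(\frac{\phi\phi^\top}{1+u_j}\Big)=G_j .
\end{equation}
Multiplying by $M_j$ and taking the trace gives $\nu_{J_j}(u_j)\le K+\frac14|J_j|\mu(u_j\wedge1)$. So $\frac12|J_j|\mu(u_j\wedge1)\le K+D(J_j)$, and Proposition \ref{propD} yields
\begin{equation}\label{mass}
n\,\E\mu(u_j\wedge1)\le CK .
\end{equation}
Put $\gamma_j=M_j^{1/2}\zeta$ and $w_j(x)=\p_\zeta(|g_{\gamma_j}(x)|\le1)$. Then $w_j\le\min(1,u_j^{-1/2})$, and therefore
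\begin{equation}\label{wprop}
w_j^2\le\frac2{1+u_j},\qquad 1-w_j\le\E_\zeta(T_1g_{\gamma_j})^2\le u_j\wedge1 .
\end{equation}
For $g=g_v$ let $Q=\nu_I(g^2)+\eta|v|^2\ge v^\top G_jv$. By \eqref{stat} and \eqref{wprop},
\begin{equation}\label{dom}
v^\top M_j^{-1}v\le Q,\qquad n\mu(w_j^2g^2)\le32NQ .
\end{equation}

\emph{Step 3: a pathwise bound.} Let $A=1+384N$. For numbers $w\in[0,1]$, $|h|\le1$ and $g\in\R$,
\begin{equation}\label{pointwise}
(2hg+g^2)\wedge1\le1-w+2whg+g^2\wedge A+\frac{w^2g^2}{A-1}.
\end{equation}
If $g^2\le A$, this holds because the left side is at most $1-w+w(2hg+g^2)$. If $g^2>A$, the right side is at least one, because $2whg+w^2g^2/(A-1)\ge1-A$.

Write $n\mu=|I_1|\mu+|I_2|\mu$ and apply \eqref{pointwise} with $w=w_j$ in the $j$-th part. The definition of $D(I)$, with $M=vv^\top/A$, gives $n\mu(g^2\wedge A)\le\frac43(Q+AD(I))$. By \eqref{dom}, the last term of \eqref{pointwise} contributes at most $Q/12$. For the linear terms put $\Xi_j=(\nu_{I_j}-|I_j|\mu)(w_jh\phi)$. By \eqref{dom} and the Cauchy--Schwarz inequality,
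\begin{align*}
|I_j|\mu(w_jhg)-\nu_{I_j}(hg)&=-v^\top\Xi_j-\nu_{I_j}((1-w_j)hg)\\
&\le\sqrt Q\,\big(|M_j^{1/2}\Xi_j|+\nu_{I_j}(1-w_j)^{1/2}\big).
\end{align*}
In the resulting bound for $W(g_v)-\frac32\eta|v|^2$, the coefficient of $Q$ is $\frac43+\frac1{12}-\frac32=-\frac1{12}$. Maximizing over $Q\ge0$, we find for all $v$
\begin{equation}\label{path}
W(g_v)-\tfrac32\eta|v|^2\le\tfrac43AD(I)+\sum_{j=1}^2\Big(n\mu(1-w_j)+48\big(|M_j^{1/2}\Xi_j|^2+\nu_{I_j}(1-w_j)\big)\Big).
\end{equation}

\emph{Step 4: expectations.} The terms $D(I)$ and $n\mu(1-w_j)$ have mean at most $CK$ by Proposition \ref{propD}, \eqref{mass} and \eqref{wprop}. For the remaining terms put $Z_j(v)=(\nu_{I_j}-|I_j|\mu)(h\,T_1g_v)$. Gaussian integration by parts gives $\E_\zeta[\zeta\,T_1g_{\gamma_j}]=w_jM_j^{1/2}\phi$, so that $M_j^{1/2}\Xi_j=\E_\zeta[\zeta Z_j(\gamma_j)]$. The coordinates of $\zeta$ are orthonormal. Bessel's inequality and \eqref{wprop} thus imply
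\[
|M_j^{1/2}\Xi_j|^2+\nu_{I_j}(1-w_j)\le\E_\zeta\big[Z_j(\gamma_j)^2+\nu_{I_j}((T_1g_{\gamma_j})^2)\big].
\]
Since $|Z_j|\le2n$, the expression in brackets, divided by $5n^2$, satisfies the assumptions on $H$ in Proposition \ref{propDec} with $S=I_j$ and $S'=J_j$. We replace $X(I_j)$ by an independent copy and apply Proposition \ref{propVar} conditionally on $\gamma_j$. The mean of the right-hand side is then at most
\[
(C_V+1)\,n\,\E\mu(u_j\wedge1)+C_V+5n^2\theta(I_j,J_j)\le CK .
\]
So the right-hand side of \eqref{path} has mean at most $CK$, uniformly in $\eta$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{local}]
For Theorem \ref{main}, use Lemma \ref{reduction} with the trivial partition. Part (i) follows from Proposition \ref{propFree} and part (ii) from Proposition \ref{propLog}. For Theorem \ref{local}, use the given partition and apply Proposition \ref{propFree} to each $K_j$.
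\end{proof}

\begin{proof}[Proof of Theorem \ref{thmWav}]
Under ($\beta$) this is Theorem \ref{main}(i). Under ($\alpha$), consider the cells $\Lambda^{-j}(t+[0,1)^d)$, $t\in\Z^d$. The function $\Phi(\Lambda^j\cdot-z)$ vanishes on the cell $t$ unless $\|t-z\|_\infty\le A$. So each local dimension is at most $(2A+1)^d$, and their sum is at most $(2A+1)^d|\Gamma|$. Merge the cells on which $\cF$ vanishes into one set. Theorem \ref{local} applies once $n$ exceeds a constant, and for smaller $n$ the bound $4L^2$ on the risk suffices.
\end{proof}

\appendix

\section{A Variance Inequality for Dependent Sums}\label{appVar}

Let $U$ and $V$ be functions of $X(S)$ and $X(S')$, where $d_\infty(S,S')\ge q$, with values in intervals of lengths $l_U$ and $l_V$. Writing them as integrals of indicators gives the standard bound
\begin{equation}\label{cov}
|\Cov(U,V)|\le l_Ul_V\,\alpha(q).
\end{equation}
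The next proof uses random signs, as Bradley \cite{Bradley92} and Bryc and Smole\'nski \cite{BS} do for interlaced maximal correlations. For stationary fields these correlations are comparable to $\alpha(q)$, see \cite{Bradley93}. As we do not assume stationarity, we give a direct argument.

\begin{proposition}\label{propVar}
Under Condition \ref{condX} there is a constant $C_V\ge1$, depending only on $N,a,c_0$, with the following property. Let $J$ be finite and let $U_s$, $s\in J$, be a measurable function of $X(s)$ with values in a Euclidean space and $|U_s|\le B$. Then
\[
\E\Big|\sum_{s\in J}(U_s-\E U_s)\Big|^2\le C_V\Big(\sum_{s\in J}\E|U_s|^2+B^2\Big).
\]
\end{proposition}

\begin{proof}
Put $Z=\sum_sU_s$ and $Q=\sum_s|U_s|^2$. We first show that
\begin{equation}\label{V0}
\E|Z-\E Z|^2\le C(\E Q^2)^{1/2}.
\end{equation}
Let the $U_s$ be real and put $\lambda^4=3\E Q^2$, which we may assume to be positive. For an integer $q\ge1$, split $J$ into its $q^N$ residue classes modulo $q$, and consider one class $J'$. Averaging over all signs shows that there are deterministic signs for which $R=\sum_{s\in J'}\pm U_s$ satisfies $\E R^4\le\lambda^4$. Write $R=Z_+-Z_-$, where $Z_+$ and $Z_-$ are the sums of the $U_s$ with positive and negative sign. Their index sets are at distance at least $q$. If $y$ is a median of $Z_-$ and $x>0$, then
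\[
\tfrac12\p(Z_+\ge y+x)\le\p(Z_+\ge y+x,\ Z_-\le y)+\alpha(q)\le\p(R\ge x)+\alpha(q).
\]
The lower tail is bounded in the same way. The sum over $J'$ equals $2Z_+-R$, so
\[
\p\Big(\Big|\sum_{s\in J'}U_s-2y\Big|\ge3x\Big)\le4\alpha(q)+3\lambda^4/x^4 .
\]
Choose $x=\lambda q^{a/4}$ and take a union bound over the classes. For an independent copy $Z'$ of $Z$ this gives
\[
\p\big(|Z-Z'|\ge6\lambda q^{N+a/4}\big)\le(8c_0+6)q^{N-a}.
\]
Using $q=1,2,4,\dots$ and $a>6N$, we obtain $\E(Z-Z')^2\le C\lambda^2\sum_{i\ge0}2^{i(3N-a/2)}\le C\lambda^2$. This is \eqref{V0} for real variables. For vectors, apply the real case to $\zeta^\top U_s$, with $\zeta$ standard normal of the appropriate dimension, and average over $\zeta$. Since $\E_\zeta(\sum_s(\zeta^\top U_s)^2)^2\le3Q^2$, \eqref{V0} follows.

Finally, apply \eqref{V0} to the variables $|U_s|^2$. It gives $\E Q^2\le(\E Q)^2+CB^2(\E Q^2)^{1/2}$, and hence $(\E Q^2)^{1/2}\le\E Q+CB^2$. Insert this in \eqref{V0}.
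\end{proof}

\section{A Decoupling Inequality}\label{appDec}

The following lemma is a version, for functions and general measures, of the container lemma for halfspaces of Braverman, Kol, Moran and Saxena \cite[Theorem 2.6]{BKMS}. The proof follows their plan of taking an $\epsilon$-net and triangulating the dual cells.

\begin{lemma}\label{brackets}
Let $1\le K\le n$. There are a Borel partition of $\R^K$ into $p\le n^{CK}$ classes, with $C$ absolute, and Borel functions $\chi_1,\dots,\chi_p\colon\R^d\to[0,2]$ with $\mu(\chi_i)\le n^{-3}$, such that $|T_1g_v-T_1g_{v'}|\le\chi_i$ for all $v,v'$ in the $i$-th class.
\end{lemma}

\begin{proof}
Put $k=K+1$ and $z(x,t)=(\phi(x),-t)\in\R^k$. Then
\[
T_1g_v(x)=-1+\int_{-1}^1\one\{(v,1)^\top z(x,t)>0\}\,dt .
\]
Let $\tilde\mu$ be the law of $z(x,t)$ when $x$ has the law $\mu$ and $t$ is independent and uniform on $[-1,1]$. The wedges $\{z:y^\top z>0>y'^\top z\}$, $y,y'\in\R^k$, have VC-dimension $O(k)$. Let $\epsilon=n^{-3}/(2k^2)$. By the $\epsilon$-net theorem \cite{BEHW}, some set $\mathcal Z$ of $O(k/\epsilon^2)$ points meets every wedge of $\tilde\mu$-measure greater than $\epsilon$. We add the coordinate vectors to $\mathcal Z$.

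The sign patterns of $(y^\top z:z\in\mathcal Z)$ divide $\R^k\setminus\{0\}$ into relatively open cones, called faces, whose closures are pointed. Mark one point in each face. A chain is a sequence of faces, each contained in the relative boundary of the next. Every $y\ne0$ is a combination, with positive coefficients, of the marked points of a chain. To see this, subtract from $y$ a multiple of the marked point of its face until the relative boundary is reached, and repeat.

Two marked points of one chain have opposite signs at no $z\in\mathcal Z$. So each of the at most $k^2$ wedges formed by the marked points of a chain has measure at most $\epsilon$. For $z$ outside these wedges, $\one\{y^\top z>0\}$ is the same for all positive combinations $y$ of these points. Classify $v$ by the first chain which represents $(v,1)$. Let $\chi_i(x)$ be the Lebesgue measure of those $t\in[-1,1]$ for which $z(x,t)$ lies in a wedge of the $i$-th chain. These functions bound the oscillations, and $\mu(\chi_i)\le2k^2\epsilon=n^{-3}$.

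It remains to count the chains. Each is part of a maximal chain, with faces of dimensions $1,\dots,k$. The linear spans of these faces can be chosen in at most $|\mathcal Z|^k$ ways, since each is the intersection of the next with some $z^\perp$, $z\in\mathcal Z$. Given the spans, there are two choices for each face once the preceding face is fixed. Hence $p\le(4|\mathcal Z|)^k\le n^{CK}$.
\end{proof}

\begin{proposition}\label{propDec}
Let $1\le K\le n$ and let $S,S'\subseteq I$ be disjoint. Let $\gamma\in\R^K$ be a measurable function of $X(S')$ and $\zeta$. Let $H\colon\R^K\times(\R^d)^S\to[0,1]$ be a Borel function such that
\[
|H(v,x)-H(v',x)|\le2\sum_{s\in S}|T_1g_v-T_1g_{v'}|(x_s)+2n\,\mu(|T_1g_v-T_1g_{v'}|).
\]
If $X'$ is a copy of $X$ independent of $(X,\zeta)$, then, with an absolute constant $C_0$,
\[
|\E H(\gamma,X(S))-\E H(\gamma,X'(S))|\le\theta(S,S'):=\min\big\{\beta(S,S'),\ 8n^{-2}+n^{C_0K}\alpha(d_\infty(S,S'))\big\}.
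\]
\end{proposition}

\begin{proof}
The bound $\beta(S,S')$ follows from the definition after integrating over $\zeta$. For the other bound write $\alpha=\alpha(d_\infty(S,S'))$. Choose a point $v_i$ in each class of Lemma \ref{brackets}, and let $\iota$ be the index of the class of $\gamma$. Apply \eqref{cov} to $\p_\zeta(\iota=i)$ and $H(v_i,X(S))$, and sum over $i$. This gives
\[
|\E H(v_\iota,X(S))-\E H(v_\iota,X'(S))|\le p\alpha .
\]
In the same way $\E\chi_\iota(X(s))\le n^{-3}+2p\alpha$ for $s\in S$, while $\E\chi_\iota(X'(s))\le n^{-3}$. Replacing $v_\iota$ by $\gamma$ therefore changes the two expectations by at most $4n^{-2}+4np\alpha$ and $4n^{-2}$, respectively. The total error is at most $8n^{-2}+5np\alpha$.
\end{proof}

\end{document}
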